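# The exact Rényi and Shannon entropies of a subsystem in the Sherrington-Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Rényi entropy per spin of a fraction $0<\omega<1$ of the spins in the Gaussian Sherrington-Kirkpatrick (S-K) model, in the thermodynamic limit. The result holds for every real order $n>0$, every positive temperature and every uniform field. It follows from matching upper and lower bounds for the free energy on the $n$-sheet booklet. For $n>1$ we prove that the sheet-symmetric scheme of Alba, Inglis and Pollet, with an arbitrary Parisi measure, gives the exact free energy. Thus it cannot be improved by breaking the symmetry among the sheets. In contrast, in zero field and below the S-K critical temperature, the scheme fails for small $n$ and $\omega$. For two sheets in zero field we prove that the paramagnetic solution is exact up to the predicted critical line, and wrong beyond it. Finally, we obtain the Shannon mutual information per spin at all positive temperatures. It is strictly positive, and it is determined by the Parisi solution of the ordinary model through one-dimensional maximizations.

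## I. Introduction

The free energy of the S-K model is given by the Parisi formula [1–3]. That formula does not say how the entropy is shared between two groups of spins $A$ and $B$. If $p$ is the marginal of the Gibbs measure on $A$, the relevant quantities are

$$
S_n(A)=\frac{1}{1-n}\log\sum_\sigma p(\sigma)^n,\qquad \mathcal I_n=S_n(A)+S_n(B)-S_n(A\cup B).
$$

The limit $n\to1$ gives the Shannon entropy and mutual information.

Alba, Inglis and Pollet [4] studied these quantities using the *booklet*, which consists of $n$ copies of the model that share the couplings and the spins of $A$. They proposed an ansatz that breaks the symmetry among the fictitious replicas and keeps the symmetry among the sheets. They carried it to one step, compared it with simulations at $n=2$, and left open whether the pattern is correct. They also predicted a critical line for $n=2$, and continued the paramagnetic solution to $n=1$.

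For integer $n$ the booklet can be written as a vector spin model, to which Panchenko's formula applies [5]. This gives a supremum over the matrix of overlaps between sheets of an infimum over matrix-valued paths. The optimal path is known to be symmetric in models where the self-overlap is fixed or compensated [6, 7]. Those results do not control the supremum, which can break the symmetry, as it does in the Potts glass [8]. Moreover, integer orders do not give the Shannon entropy. Real exponents have been treated for moments of the partition function [9], and for multiscale models with Gaussian slow variables and exponents below one [10]. In the booklet the slow variables are spins, the couplings stay quenched, and the exponent may exceed one.

Here we solve the booklet for all real $n>0$. We use three earlier tools: the Parisi formula with a hierarchical field of Chen and Mourrat [11], the generalized TAP correction of Chen, Panchenko and Subag [12], and Mourrat's martingale form of the Parisi formula [13]. The main difficulty is the lower bound for $n>1$, where the order parameter is not monotone. We use the TAP correction to replace the sum over $B$ by a maximum. Part $B$ then becomes the colder part, and monotonicity is restored. The martingale form allows us to recombine the resulting terms.

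Section II defines the model, and Section III states the solution, which is proved in Section IV. Section V treats the symmetry among the sheets, Section VI the critical line, and Section VII the Shannon mutual information. We conclude in Section VIII. Three technical lemmas are proved in the Appendices.

## II. The booklet and the Rényi entropy

Fix $\beta>0$ and $h\in\mathbb R$, and set $c=\beta^2/2$. For $\rho\in[-1,1]^N$ let

$$
H(\rho)=\frac{\beta}{\sqrt{2N}}\sum_{i,j=1}^N g_{ij}\rho_i\rho_j+h\sum_{i=1}^N\rho_i ,
$$

with independent standard Gaussian $g_{ij}$. The Gibbs weight on $\{\pm1\}^N$ is $e^H$, and $[\,\cdot\,]$ denotes the disorder average. Part $A$ is a fixed set of $N_A$ sites with $N_A/N\to\omega\in(0,1)$, and $B$ is its complement. Writing $\rho=(\sigma,\tau)$, define

$$
Z_B(\sigma)=\sum_{\tau\in\{\pm1\}^B}e^{H(\sigma,\tau)},\qquad Z(A,n)=\sum_{\sigma\in\{\pm1\}^A}Z_B(\sigma)^n,\qquad f_n=\lim_{N\to\infty}\frac{[\log Z(A,n)]}{nN}.
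$$

For integer $n$, $Z(A,n)$ is the booklet partition function. The number $f_1$ is the ordinary S-K free energy. Once the limit $f_n$ exists,

$$
\lim_{N\to\infty}\frac{[S_n(A)]}{N}=\frac{n}{1-n}\,(f_n-f_1),\qquad n\neq1. \tag{1}
$$

This also gives $[\mathcal I_n]/N$, because $S_n(A\cup B)$ involves only the ordinary model at $(\beta,h)$ and $(n\beta,nh)$.

All the normalized log-partition functions below are $O(N^{-1/2})$-Lipschitz in $(g_{ij})$. By Gaussian concentration we may pass freely between limits in probability and limits of averages.

## III. The solution of the S-K model on the booklet

Here we give the free energy in two forms, and show that they are equivalent.

### A. The functional and the free energy

For a bounded, piecewise monotone $\zeta:[0,1]\to[0,\infty)$, consider the Parisi equation

$$
\partial_t\Phi+c\left(\Phi_{xx}+\zeta(t)\Phi_x^2\right)=0. \tag{2}
$$

Let $\Phi^A_\zeta$ and $\Phi^B_\zeta$ be its solutions with terminal values $n^{-1}\log2\cosh(nx)$ and $\log2\cosh x$ at $t=1$. Define

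$$
\mathcal P(\eta,\zeta)=\omega\Big\{\Phi^A_\eta(0,h)+c\int_0^1(\zeta-\eta)\,dt\Big\}+(1-\omega)\Phi^B_\zeta(0,h)-c\int_0^1t\,\zeta\,dt .
$$

We write $\Pr(I)$ for the probability measures on an interval $I$, and identify a measure with its distribution function. For $n=1$, $\mathcal P(\zeta,\zeta)$ is the Parisi functional. Its unique minimizer [14] in $\Pr([0,1])$ is denoted by $\zeta_P$.

Let $W$ be a Brownian motion. Let $(\mathcal F_t)$ be generated by $W$ and by an independent uniform variable revealed at time $0$. For a pair $\alpha=(\alpha^A,\alpha^B)$ of $[-1,1]$-valued martingales, set

$$
a(t)=\omega\,\mathbb E\big(1-(\alpha^A_t)^2\big),\qquad b(t)=\omega+(1-\omega)\,\mathbb E(\alpha^B_t)^2,
$$

$$
v(r)=c\int_r^1(b(t)-t)\,dt,\qquad u(r)=v(r)-c\int_r^1a(t)\,dt .
$$

The functions $a,b$ are continuous, and $v-u$ is nonincreasing. Let $\mathsf s(m)$ be the entropy of an Ising spin with mean $m$, and put

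$$
J_n(\alpha)=\omega\,\mathbb E\Big\{\alpha_1^A(h+\beta W_1)+\frac{\mathsf s(\alpha^A_1)}{n}\Big\}+(1-\omega)\,\mathbb E\Big\{\alpha_1^B(h+\beta W_1)+\mathsf s(\alpha^B_1)\Big\}.
$$

**Theorem 1.** *For all $\beta>0$, $h\in\mathbb R$, $0<\omega<1$ and real $n>0$, the limit $f_n$ exists, and*

$$
f_n=\sup_\alpha V_n(\alpha),\qquad V_n(\alpha)=J_n(\alpha)+n\min_{[0,1]}u+(1-n)\min_{[0,1]}v . \tag{3}
$$

*Equivalently, for $n\le1$,*

$$
f_n=\min_{\zeta\in\Pr([0,1])}\mathcal P(\zeta\wedge n,\zeta), \tag{4}
$$

*and for $n>1$,*

$$
f_n=\max_{0\le q\le1}\psi(q),\qquad \psi(q)=\min_{\nu\in\Pr([0,q]),\ \nu'\in\Pr([q,1])}\mathcal P\big(n\nu,\ n\nu\,\mathbf 1_{[0,q)}+\nu'\big). \tag{5}
$$

At $n=1$, Eq. (3) reduces to the formula of Ref. [13].

### B. The martingale representation

The next lemma is a version of Lemma 2.2 of Ref. [13]. It is proved in Appendix A.

**Lemma 1.** *Let $\Phi$ solve (2) with a smooth convex terminal value $\phi$, whose derivatives are bounded and satisfy $|\phi'|\le1$. Let $\phi_*(m)=\inf_x(\phi(x)-mx)$. For every $[-1,1]$-valued martingale $\alpha$,*

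$$
\Phi(r,x)\ge\mathbb E\Big\{\alpha_1\big(x+\beta(W_1-W_r)\big)+\phi_*(\alpha_1)+c\int_r^1\zeta\,\alpha_t^2\,dt\ \Big|\ \mathcal F_r\Big\}. \tag{6}
$$

*Equality holds for $\alpha^*_t=\Phi_x(t,X_t)$, where*

$$
dX_t=\beta^2\zeta(t)\Phi_x(t,X_t)\,dt+\beta\,dW_t,\qquad X_r=x. \tag{7}
$$

*If $\phi=k^{-1}\log2\cosh(kx)$, then $\phi_*=\mathsf s/k$. In this case, for $r=0$, every maximizing sequence for the expectation of the right side of (6) converges to $\alpha^*$ in $L^2$.*

In particular, $\Phi$ increases with its terminal value, and

$$
0\le\Phi_{\zeta'}(r,x)-\Phi_\zeta(r,x)\le c\int_r^1(\zeta'-\zeta)\,dt\qquad\text{if }\zeta\le\zeta'. \tag{8}
$$

Applying Lemma 1 to both parts gives

$$
\mathcal P(\eta,\zeta)=\max_\alpha\Big\{J_n(\alpha)+c\int_0^1\big(\zeta\,(b-t)-\eta\,a\big)\,dt\Big\}. \tag{9}
$$

We call the unique maximizer the *optimal pair* of $(\eta,\zeta)$. For $n>1$ define

$$
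V_{n,q}(\alpha)=J_n(\alpha)+n\min_{[0,q]}u-n\,v(q)+\min_{[q,1]}v .
$$

**Lemma 2.**

*(a) For $n\le1$, the right sides of (3) and (4) are equal.*

*(b) For $n>1$, $\psi(q)=\sup_\alpha V_{n,q}(\alpha)$. Moreover $V_{n,q}(\alpha)\le V_n(\alpha)$, with equality if $q$ minimizes $v$. Hence the right sides of (3) and (5) are equal.*

*(c) Let $(\nu,\nu')$ attain $\psi(q)$, and let $\alpha^*$ be the corresponding optimal pair. Then $\alpha^*$ maximizes $V_{n,q}$, and every maximizing sequence converges to it in $L^2$. For this pair, $\nu$ is supported on the minimizers of $u$ in $[0,q]$, and $\nu'$ on the minimizers of $v$ in $[q,1]$. The analogous statements hold for $V_1$ and $\zeta_P$, which is supported on the minimizers of $u$ in $[0,1]$.*

*Proof.* The uniform variable allows us to choose at random between two pairs of martingales. Hence the attainable triples $(J_n,a,b)$ form a convex set. The expression in (9) is affine in this triple. It is also affine and continuous in $(\nu,\nu')$, which range over a compact convex set. By Fan's minimax theorem [15], the minimum over the measures commutes with the supremum over $\alpha$.

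(a) For $\nu,\nu'\in\Pr([0,1])$ take $\eta=n\nu$ and $\zeta=n\nu+(1-n)\nu'$. The expression in (9) becomes
$$J_n+n\int u\,d\nu+(1-n)\int v\,d\nu',$$
so the minimum of $\mathcal P$ over these pairs is $\sup V_n$. For a given $\zeta$, the largest admissible $\eta$ is $\zeta\wedge n$. It is optimal because $a\ge0$.

(b) For the arguments in (5), the expression in (9) becomes

$$
J_n+n\int u\,d\nu-n\,v(q)+\int v\,d\nu'. \tag{10}
$$

This proves the first claim, and shows that $\psi$ is Lipschitz. Let $r$ minimize $u$ on $[0,1]$. If $r\le q$, then
$$V_{n,q}\le J_n+nu(r)-(n-1)v(q)\le V_n.$$
If $r>q$, we use that $u-v$ is nondecreasing:

$$
V_{n,q}\le J_n+n(u-v)(q)+v(r)\le J_n+nu(r)-(n-1)v(r)\le V_n .
$$

If $q$ minimizes $v$, the same monotonicity gives $u\ge u(q)$ on $[q,1]$. Hence $V_{n,q}=V_n$.

(c) Expression (10) lies between $V_{n,q}(\alpha)$ and $\psi(q)$. A maximizing sequence for $V_{n,q}$ is therefore maximizing in (9), and it converges to $\alpha^*$ by Lemma 1. By continuity in $L^2$, both $V_{n,q}(\alpha^*)$ and (10) at $\alpha^*$ equal $\psi(q)$. This forces the support conditions. For $n=1$, use $J_1+\int u\,d\zeta_P$ in place of (10). ∎

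## IV. The upper and lower bounds

In this section we prove Theorem 1. Moving one site from $B$ to $A$ changes $\log Z(A,n)$ by at most $|n-1|\log2$. Adding a site changes its average by $O(\sqrt N)$. Also, $V_n$ is Lipschitz in $\omega$, uniformly in $\alpha$. We may therefore assume that $\omega$ is rational and $N_A=\omega N$.

### A. The two-temperature model

Let $L>n$, let $\mathcal G\subset[-1,1]$ be a finite set containing $\pm1$, and let $\lambda\in\mathbb R^{\mathcal G}$. Write $\mu_m$ for the empirical measure of $m\in[-1,1]^B$, and
$$q(\mu)=\omega+(1-\omega)\int x^2\,d\mu(x).$$
Define

$$
g_N(\lambda)=\frac1{nN}\log\sum_\sigma\Big(\sum_{m\in\mathcal G^B}\exp L\Big\{H(\sigma,m)+\sum_{i\in B}\lambda(m_i)-\frac{NcL}{2}q(\mu_m)^2\Big\}\Big)^{n/L}.
$$

Let $\Phi^\lambda_\zeta$ solve (2) with terminal value
$$L^{-1}\log\sum_{m\in\mathcal G}\exp L\{mx+\lambda(m)-cLm^2\}.$$

**Lemma 3.** *The function $g_N$ converges in probability, uniformly on bounded sets, to $g(\lambda)=\inf_\zeta\mathcal Q(\lambda,\zeta)$. The infimum is over nondecreasing $\zeta:[0,1]\to[0,L]$, and, with $\eta=\zeta\wedge n$,*

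$$
\mathcal Q(\lambda,\zeta)=\omega\Big\{\Phi^A_\eta(0,h)-c\int_0^1\eta\,dt\Big\}+(1-\omega)\Phi_\zeta^\lambda(0,h)+c\int_0^1(L-\zeta)(t-\omega)\,dt. \tag{11}
$$

*The function $g$ is convex and differentiable.*

The proof is in Appendix B. For $n<1$, take $L=1$, $\mathcal G=\{\pm1\}$ and $\lambda=0$. Then
$$g_N=\frac{\log Z(A,n)}{nN}-\frac c2,\qquad \mathcal Q=\mathcal P(\zeta\wedge n,\zeta)-\frac c2.$$
This proves (4) for $n<1$. For $n=1$, Eq. (4) is the Parisi formula. In the rest of this section $n>1$.

### B. Tracing out part B

Let $\Lambda_\zeta(q,m)=\inf_x\{\Phi^B_\zeta(q,x)-mx\}$. With $q=q(\mu)$, define

$$
\mathcal T(\mu)=\inf_{\zeta\in\Pr([0,1])}\Big\{(1-\omega)\int\Lambda_\zeta(q,m)\,d\mu(m)+c\int_q^1(\omega-t)\,\zeta\,dt\Big\}. \tag{12}
$$

The function $\Lambda_\zeta$ is even and concave in $m$. By (2), it is nonincreasing in $q$. It is bounded, and Lipschitz in $q$, uniformly in $\zeta$. Thus $\mathcal T$ is continuous on the probability measures on any finite set.

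**Lemma 4.** *For every $\varepsilon>0$ there is a finite set $\mathcal G_\varepsilon\subset[-1,1]$, containing $\pm1$, with the following property. With probability tending to one, for all $\sigma$ simultaneously,*

$$
\sup_{m\in[-1,1]^B}\{H(\sigma,m)+N\mathcal T(\mu_m)\}-\varepsilon N\le\log Z_B(\sigma)\le\max_{m\in\mathcal G_\varepsilon^B}\{H(\sigma,m)+N\mathcal T(\mu_m)\}+\varepsilon N .
$$

The proof is in Appendix C. To combine the two lemmas, define for each empirical measure $\mu$ on $\mathcal G$

$$
\mathcal E_N(\mu)=\frac1{nN}\log\sum_\sigma\Big(\sum_{m:\ \mu_m=\mu}e^{LH(\sigma,m)}\Big)^{n/L}.
$$

There are polynomially many such $\mu$. Writing $\lambda\cdot\mu=\int\lambda\,d\mu$, we get

$$
g_N(\lambda)=\max_\mu\Big\{\mathcal E_N(\mu)+(1-\omega)\lambda\cdot\mu-\frac{cL}2q(\mu)^2\Big\}+o(1). \tag{13}
$$

The inner sum in $\mathcal E_N$ has at most $|\mathcal G|^N$ terms. Hence Lemma 4 gives, with errors that vanish in probability,

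$$
\frac{\log Z(A,n)}{nN}\le\max_\mu\{\mathcal E_N(\mu)+\mathcal T(\mu)\}+\varepsilon+o(1)\qquad\text{for }\mathcal G=\mathcal G_\varepsilon, \tag{14}
$$

$$
\frac{\log Z(A,n)}{nN}\ge\max_\mu\{\mathcal E_N(\mu)+\mathcal T(\mu)\}-\frac{\log|\mathcal G|}{L}-o(1)\qquad\text{for every }\mathcal G. \tag{15}
$$

### C. The upper bound

Take $\mathcal G=\mathcal G_\varepsilon$. Given $\mu$, put $q=q(\mu)$, let $(\nu,\nu')$ attain $\psi(q)$, and set $\zeta=n\nu\mathbf 1_{[0,q)}+\nu'$. Choose
$$\lambda(m)=\Lambda_{\nu'}(q,m)+cLq\,m^2.$$
At fixed $L$, these vectors $\lambda$ stay in a bounded set. By (12), (13) and Lemma 3, uniformly in $\mu$,

$$
\mathcal E_N(\mu)+\mathcal T(\mu)\le g(\lambda)-cL\Big(\frac{q^2}2-\omega q\Big)+c\int_q^1(\omega-t)\,\zeta\,dt+o(1).
$$

We bound $g(\lambda)$ using the trial function $\tilde\zeta$ that equals $n\nu$ on $[0,q)$ and $L$ on $[q,1]$. Then $\tilde\zeta\wedge n=n\nu$, and

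$$
\Phi^\lambda_{\tilde\zeta}(q,x)=\frac1L\log\sum_{m\in\mathcal G}e^{L(mx+\Lambda_{\nu'}(q,m))}\le\Phi^B_\zeta(q,x)+\frac{\log|\mathcal G|}L .
$$

This inequality propagates to $t=0$, since $\tilde\zeta=\zeta$ on $[0,q)$. The last term of (11) equals
$$cL\Big(\frac{q^2}{2}-\omega q\Big)+c\int_0^q(\omega-t)\,\zeta\,dt.$$
The terms proportional to $L$ cancel, and

$$
\mathcal E_N(\mu)+\mathcal T(\mu)\le\psi(q)+\frac{\log|\mathcal G|}{L}+o(1).
$$

Insert this in (14), and let $N\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in this order. The upper limit of the free energy is at most $\max\psi=\sup V_n$.

### D. The lower bound

Fix any $\alpha$, and let $q$ minimize $v$. We have $v'(t)=c(t-b(t))$, with $b(0)>0$ and $b(1)\le1$. Therefore

$$
b(q)=q. \tag{16}
$$

Take an integer $L>n$, put $\delta=L^{-2}$, and let $\mathcal G=\delta\mathbb Z\cap[-1,1]$. Round $\alpha^B_q$ toward zero to a variable $\hat m\in\mathcal G$, and let $\hat\mu$ be its law. Then $q-2\delta\le q(\hat\mu)\le q$. The implicit constants below depend only on $\beta$ and $h$.

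*Step 1: the TAP term.* For $\zeta\in\Pr([0,1])$, monotonicity and (6) give

$$
\Lambda_\zeta(q(\hat\mu),\hat m)\ge\Lambda_\zeta(q,\alpha^B_q)\ge\mathbb E\Big\{\beta\alpha_1^B(W_1-W_q)+\mathsf s(\alpha_1^B)+c\int_q^1\zeta\,(\alpha_t^B)^2dt\ \Big|\ \mathcal F_q\Big\}.
$$

Moreover,
$$c\int_q^1\zeta\,(b-t)\,dt=\int v(r\vee q)\,d\zeta(r)\ge v(q).$$
Hence

$$
\mathcal T(\hat\mu)\ge(1-\omega)\,\mathbb E\big\{\beta\alpha_1^B(W_1-W_q)+\mathsf s(\alpha_1^B)\big\}+v(q)-O(\delta). \tag{17}
$$

*Step 2: the two-temperature term.* Fix $\lambda$ and $\zeta$ in (11). For $\Phi^A_\eta$ use (6) with $\alpha^A$. For $\Phi^\lambda_\zeta$ use (6) with the martingale $\mathbb E(\hat m\,|\,\mathcal F_t)$. This martingale is within $\delta$ of $\alpha^B_{t\wedge q}$, and $\phi_*(\hat m)\ge\lambda(\hat m)-cL\hat m^2$. Put

$$
J'=\omega\,\mathbb E\Big\{\alpha_1^A(h+\beta W_1)+\frac{\mathsf s(\alpha_1^A)}n\Big\}+(1-\omega)\,\mathbb E\,\alpha^B_q(h+\beta W_q).
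$$

Using (16), we obtain

$$
\begin{aligned}
&\mathcal Q(\lambda,\zeta)-(1-\omega)\lambda\cdot\hat\mu+\frac{cL}2q(\hat\mu)^2\\
&\qquad\ge J'-c\int_0^1\eta\,a\,dt+c\int_0^q\zeta\,(b-t)\,dt+c\int_q^1(L-\zeta)(t-q)\,dt-O(L\delta).
\end{aligned}
$$

The last integral is nonnegative. The function $\zeta-\eta=(\zeta-n)_+$ is nonnegative and nondecreasing. Since $q$ minimizes $v$,

$$
c\int_0^q(\zeta-\eta)(b-t)\,dt=\int_{[0,q]}\big(v(r)-v(q)\big)\,d(\zeta-\eta)(r)\ge0 .
$$

Let $\eta'$ equal $\eta$ on $[0,q)$ and $n$ on $[q,1]$. Then $\eta'\ge\eta$, and $\eta'/n$ is a distribution function. The three integrals therefore add up to at least

$$
c\int_0^1\eta'\,(b-t-a)\,dt-n\,v(q)\ge n\min u-n\,v(q).
$$

Take the infimum over $\zeta$ and add (17). With $D(\lambda)=g(\lambda)-(1-\omega)\lambda\cdot\hat\mu$, this gives

$$
\inf_\lambda D(\lambda)+\frac{cL}2q(\hat\mu)^2+\mathcal T(\hat\mu)\ge V_n(\alpha)-O(L\delta). \tag{18}
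$$

*Step 3: realizing $\hat\mu$.* By (18), $D$ is bounded below. Let $\lambda_\varepsilon$ minimize $D(\lambda)+\varepsilon|\lambda|^2$. Then $\varepsilon|\lambda_\varepsilon|^2\le D(0)-\inf D$, so

$$
\mu_\varepsilon:=\frac{\nabla g(\lambda_\varepsilon)}{1-\omega}=\hat\mu-\frac{2\varepsilon\lambda_\varepsilon}{1-\omega}\longrightarrow\hat\mu\qquad(\varepsilon\to0).
$$

Let $\mu_N$ attain the maximum in (13) at $\lambda_\varepsilon$. For all $\lambda$,
$$g_N(\lambda)\ge g_N(\lambda_\varepsilon)+(1-\omega)(\lambda-\lambda_\varepsilon)\cdot\mu_N-o(1).$$
Since $g$ is differentiable, $\mu_N\to\mu_\varepsilon$ in probability. By (13),

$$
\mathcal E_N(\mu_N)\longrightarrow D(\lambda_\varepsilon)+2\varepsilon|\lambda_\varepsilon|^2+\frac{cL}2q(\mu_\varepsilon)^2\ge\inf D+\frac{cL}2q(\mu_\varepsilon)^2 .
$$

Use $\mu_N$ in (15), let $\varepsilon\to0$, and apply (18). We find

$$
\liminf_{N\to\infty}\frac{[\log Z(A,n)]}{nN}\ge V_n(\alpha)-O(L^{-1})-\frac{\log(2L^2+1)}L .
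$$

Letting $L\to\infty$ and optimizing over $\alpha$ completes the proof of Theorem 1. ∎

## V. The symmetry among the sheets

We now compare Theorem 1 with the scheme of Ref. [4]. That scheme has one overlap $q$ between distinct sheets, and one Parisi measure $\nu\in\Pr([0,q])$ for the fictitious replicas. Its free energy per spin and per sheet is

$$
\mathcal P_{\rm sym}(q,\nu)=\mathcal P\big(n\nu,\ n\nu\,\mathbf 1_{[0,q)}+\mathbf 1_{[q,1]}\big).
$$

In the notation of Ref. [4], $q=q_0$. The paramagnetic, replica-symmetric and one-step solutions correspond to $\nu=\delta_0$, $\nu=\delta_{q_0'}$ and $\nu=m_1\delta_{q_0'}+(1-m_1)\delta_{q_1'}$.

### A. Exactness for n > 1

**Theorem 2.** *Let $n>1$, $\beta>0$, $h\in\mathbb R$ and $0<\omega<1$. If $q$ maximizes $\psi$, then every minimizer in (5) has $\nu'=\delta_q$. Consequently,*

$$
f_n=\min_{\nu\in\Pr([0,q])}\mathcal P_{\rm sym}(q,\nu),\qquad q=\omega+(1-\omega)\,\mathbb E\tanh^2X_q ,
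$$

*where $X$ is the diffusion (7) for $\Phi^B$ at the minimizer, with $X_0=h$.*

*Proof.* Let $(\eta,\zeta)$ be the arguments of $\mathcal P$ at a minimizer, and let $\alpha^*$ be their optimal pair. Let $\tilde q$ be any global minimizer of the corresponding function $v$. By Lemma 2,

$$
V_{n,\tilde q}(\alpha^*)=V_n(\alpha^*)\ge V_{n,q}(\alpha^*)=f_n\ge\psi(\tilde q).
$$

Thus $\alpha^*$ maximizes $V_{n,\tilde q}$. By Lemma 2(c), it is also the optimal pair of the arguments $(\tilde\eta,\tilde\zeta)$ that attain $\psi(\tilde q)$.

We claim that an optimal pair determines its arguments. By (7),

$$
\operatorname{artanh}\alpha^{*B}_1=h+\beta W_1+\beta^2\int_0^1\zeta\,\alpha^{*B}_t\,dt ,
$$

and the same holds with $\tilde\zeta$. Hence $\int_0^1(\zeta-\tilde\zeta)\alpha_t^{*B}dt=0$ almost surely. Since $d\alpha_t^{*B}=\beta\Phi^B_{xx}\,dW_t$, taking the variance gives

$$
\int_0^1\Big(\int_t^1(\zeta-\tilde\zeta)\,dr\Big)^2\,\mathbb E\,\Phi^B_{xx}(t,X_t)^2\,dt=0 .
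$$

As $\Phi^B_{xx}>0$, we get $\zeta=\tilde\zeta$ almost everywhere. In the same way $\eta=\tilde\eta$.

The function $\zeta-\eta$ vanishes on $[0,q)$, and is at most $1-n<0$ on $[q,1]$. Therefore $\tilde q=q$, so $q$ is the only minimizer of $v$. Lemma 2(c) gives $\nu'=\delta_q$. Then $\alpha_q^{*B}=\tanh X_q$, and the equation for $q$ is (16). ∎

By (8), measures $\nu$ with finitely many atoms approximate the minimum. Thus, at this $q$, the successive steps of the scheme converge to the exact free energy.

The auxiliary measure $\nu'$ is still needed to *select* $q$. For example, at $h=0$ the value $\mathcal P_{\rm sym}(0,\delta_0)$ grows like $\beta^2/4$, whereas $f_n=O(\beta)$ as $\beta\to\infty$.

### B. A counterexample for n < 1

**Proposition 3.** *Let $h=0$ and $\beta>1$. There is $n_0\in(0,1)$ such that, for each $0<n<n_0$ and all sufficiently small $\omega>0$,*
$$\inf_{q,\nu}\mathcal P_{\rm sym}(q,\nu)>f_n.$$

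*Proof.* For these parameters, $\zeta_P$ has $0$ in its support and differs from $\delta_0$ [16, 17]. So for some $n_0>0$ its distribution function takes values in $(n_0,1)$ on an interval.

Fix $n<n_0$. The functions $\zeta$ that occur in $\mathcal P_{\rm sym}$ are distribution functions with values in $[0,n]\cup\{1\}$, and $\eta=\zeta\wedge n$. Such functions form a compact subset of $L^1$ that does not contain $\zeta_P$. By uniqueness of $\zeta_P$, the Parisi functional exceeds $f_1$ on this set by a fixed positive amount.

Finally, $\mathcal P(\zeta\wedge n,\zeta)$ differs from the Parisi functional by $O(\omega)$, uniformly in $\zeta$. The claim follows from (4). ∎

## VI. The paramagnetic-glassy transition

Here we take $n=2$ and $h=0$. A Gaussian integration gives the paramagnetic value $p(q)=\mathcal P_{\rm sym}(q,\delta_0)$:

$$
2p(q)=(2-\omega)\log2+\frac{\beta^2}2(1-q^2+2\omega q)+(1-\omega)\log\cosh(\beta^2q).
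$$

Its derivative is concave, positive at $0$ and negative at $1$. So $p$ has a unique maximizer $q_0\in(0,1)$, which solves
$$q_0=\omega+(1-\omega)\tanh(\beta^2q_0).$$
Set

$$
\chi=1+\tanh(\beta^2q_0),\qquad\Delta=\beta^2\big(4\omega+(1-\omega)\chi^2\big).
$$

Since $q_0$ increases with $\beta$, the equation $\Delta=1$ has a unique root $\beta_c(\omega)$. It is a rearrangement of the condition found in Ref. [4] by expanding around the paramagnet.

**Theorem 4.** *Let $n=2$, $h=0$ and $0<\omega<1$. Then $f_2=p(q_0)$ for $\beta\le\beta_c(\omega)$, and $f_2<p(q_0)$ for $\beta>\beta_c(\omega)$.*

*Proof.* Since $\psi\le p$, we always have $f_2\le p(q_0)$.

Let $\alpha^*$ be the optimal pair for $q=q_0$, $\nu=\delta_0$ and $\nu'=\delta_{q_0}$. Then $\Phi^A_{xx}=2/\cosh^2(2x)\le2$. For $t\ge q_0$ we have $\Phi^B_{xx}\le1$. For $t\le q_0$, put $k=e^{2\beta^2(q_0-t)}\ge1$. Up to a function of $t$, $\Phi^B=\frac12\log(1+k\cosh2x)$, and

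$$
\Phi^B_{xx}=\frac{2k(k+\cosh2x)}{(1+k\cosh2x)^2}\le\frac{2k}{1+k}\le\chi .
$$

The bounds $2$ and $\chi$ are both attained at $(t,x)=(0,0)$. Both martingales start from $0$ and satisfy $d\alpha^*=\beta\Phi_{xx}\,dW$. Hence

$$
\Gamma(t):=b(t)-a(t)=\omega\,\mathbb E(\alpha^{*A}_t)^2+(1-\omega)\,\mathbb E(\alpha^{*B}_t)^2\le\Delta\,t,\qquad\Gamma'(0)=\Delta .
$$

Recall that $u'(t)=c(t-\Gamma(t))$.

If $\Delta\le1$, then $u$ is minimal at $0$. By (3) and (10),
$$f_2\ge J_2(\alpha^*)+2u(0)-v(q_0)=p(q_0).$$

If $\Delta>1$, suppose that $f_2=p(q_0)$. As $\psi\le p$, the maximizer of $\psi$ must be $q_0$, and $(\delta_0,\delta_{q_0})$ attains $\psi(q_0)$. By Lemma 2(c), the point $0$ minimizes $u$ on $[0,q_0]$. But $u'(t)<0$ for small $t>0$, a contradiction. ∎

In particular, no discontinuous transition in the free energy precedes the local instability.

## VII. The Shannon mutual information

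We turn to $n=1$. Let $q_{EA}$ be the largest point in the support of $\zeta_P$. Let $X$ be the diffusion (7) for $\Phi^B_{\zeta_P}$, with $X_0=h$. For $0\le\omega\le1$ define

$$
\mathcal C(\omega)=\max_{q_{EA}\le q\le1}\Big\{(1-\omega)\,\mathbb E\,\mathsf s(\tanh X_q)-\frac{\beta^2}4(1-q)^2\Big\}. \tag{19}
$$

**Theorem 5.** *For all $\beta>0$, $h\in\mathbb R$ and $0<\omega<1$,*

$$
\lim_{N\to\infty}\frac{[S_1(A)]}N=\mathcal C(0)-\mathcal C(\omega),\qquad\lim_{N\to\infty}\frac{[\mathcal I_1]}N=\mathcal C(0)-\mathcal C(\omega)-\mathcal C(1-\omega)>0 .
$$

*The conditional entropy of $B$ given $A$, averaged and divided by $N$, tends to $\mathcal C(\omega)$. The limits $n\to1$ and $N\to\infty$ of $[S_n(A)]/N$ commute.*

*Proof.* Write $V_n=V_1+(1-n)R_n$, where

$$
R_n(\alpha)=\frac\omega n\,\mathbb E\,\mathsf s(\alpha_1^A)+\min v-\min u .
$$

This is bounded for $n$ near $1$, and continuous in $n$ and in $\alpha\in L^2$. By Lemma 2(c), $V_1$ is maximized by the pair $\alpha^*$ whose two components equal $\partial_x\Phi^B_{\zeta_P}(t,X_t)$. Choose $\alpha^{(n)}$ with $V_n(\alpha^{(n)})\ge f_n-(1-n)^2$. Then

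$$
(1-n)R_n(\alpha^*)\le f_n-f_1\le(1-n)R_n(\alpha^{(n)})+(1-n)^2 .
$$

As $n\to1$, the pairs $\alpha^{(n)}$ are maximizing for $V_1$, so they converge to $\alpha^*$. Thus the right side of (1) tends to $R_1(\alpha^*)$ from both sides. At finite $N$, $S_n(A)$ is nonincreasing in $n$. It follows that $[S_1(A)]/N\to R_1(\alpha^*)$.

Put $\gamma(t)=\mathbb E(\alpha^{*B}_t)^2$ and $e(t)=\mathbb E\,\mathsf s(\tanh X_t)$. For $\alpha^*$ the function $u$ does not depend on $\omega$, and

$$
v(r)=\frac{\beta^2}4(1-r)^2-(1-\omega)\,c\int_r^1(1-\gamma)\,dt .
$$

By Lemma 2(c), $u$ is minimal at $q_{EA}$. Since $v-u$ is nonincreasing, $v$ attains its minimum in $[q_{EA},1]$.

On this interval the martingale is $m_t=\tanh X_t$, and $dm_t=\beta(1-m_t^2)\,dW_t$. Since $\mathsf s''(m)=-1/(1-m^2)$, Itô's formula gives $e'=-c(1-\gamma)$. Therefore $\min v=(1-\omega)e(1)-\mathcal C(\omega)$, and

$$
R_1(\alpha^*)=e(1)-\min u-\mathcal C(\omega).
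$$

Adding a site to $A$ changes $S_1(A)$ by at most $\log2$, so this formula extends by continuity to $\omega=0$ and $\omega=1$. At $\omega=0$ it gives $e(1)-\min u=\mathcal C(0)$. At $\omega=1$, where $\mathcal C(1)=0$, it shows that the total entropy per spin tends to $\mathcal C(0)$. This proves the stated limits.

For $\omega<1$, the expression in (19) has negative derivative at $q=1$. Its maximizer therefore satisfies $q<1$, and

$$
\mathcal C(\omega)\le(1-\omega)\,\mathcal C(0)-\frac{\omega\beta^2}4(1-q)^2<(1-\omega)\,\mathcal C(0).
$$

Adding the same inequality for $1-\omega$ proves strict positivity. ∎

For $h=0$ and small $\beta$, Eq. (19) gives the mutual information density $\beta^2\omega(1-\omega)/2+O(\beta^4)$, as predicted in Ref. [4]. For $h=0$ and $\beta\le1$, it has the form familiar from the planted model with revealed labels [18]. In the glassy phase, replica symmetry breaking enters only through $q_{EA}$ and the law of $X_{q_{EA}}$.

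## VIII. Summary and Conclusions

We obtained the booklet free energy of the S-K model, and hence the Rényi entropy density, for all real $n>0$. For $n>1$ the scheme of Ref. [4] is exact once its Parisi measure is unrestricted and the overlap between sheets is selected by (5). For small $n$ and $\omega$, in the zero-field glassy phase, no number of steps makes it exact, and (4) replaces it. We also proved the zero-field critical line for two sheets, and computed the Shannon mutual information density at all positive temperatures.

These results concern free energies and entropies at leading order in $N$. We have not determined the law of the overlap between sheets under the booklet Gibbs measure. Two other questions remain: whether the maximizer of $\psi$ is always unique, and where the critical line lies for $n\ne1,2$.

## Appendix A: The proof of Lemma 1

We use the standard regularity theory of (2) [14, 19], on each interval where $\zeta$ is monotone. The solution is convex in $x$, its spatial derivatives are bounded and continuous, and $|\Phi_x|\le1$. Itô's formula applies, and
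$$d\Phi_x(t,X_t)=\beta\Phi_{xx}(t,X_t)\,dW_t.$$
For the log-cosh terminal values, $\Phi_{xx}>0$.

Put $Y_t=x+\beta(W_t-W_r)+\beta^2\int_r^t\zeta\alpha\,dt'$. Apply Itô's formula to $\Phi(t,Y_t)$, and use $\mathbb E(\alpha_1\alpha_t|\mathcal F_r)=\mathbb E(\alpha_t^2|\mathcal F_r)$. The left side of (6) minus the right side equals

$$
\mathbb E\Big\{c\int_r^1\zeta\,\big(\alpha_t-\Phi_x(t,Y_t)\big)^2dt+\big(\phi(Y_1)-\alpha_1Y_1-\phi_*(\alpha_1)\big)\ \Big|\ \mathcal F_r\Big\}.
$$

Both terms are nonnegative, and both vanish for $\alpha^*$.

Along a maximizing sequence, both tend to zero in mean. The first term and Gronwall's inequality give $Y_1\to X_1$ in $L^2$. By Pinsker's inequality, the second term is at least $(\alpha_1-\tanh kY_1)^2/(2k)$. Hence $\alpha_1\to\tanh kX_1=\alpha_1^*$ in $L^2$. ∎

## Appendix B: The two-temperature formula

Here we prove Lemma 3. We first state the result of Chen and Mourrat that we need (Theorem 1.1 and Eq. (1.14) of Ref. [11], with the sign reversed).

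Let $P$ be a finite, compactly supported measure on $\mathbb R^d$. Let $\mathcal H(s)$, for $s\in\mathbb R^{d\times M}$, be a centered Gaussian field with covariance $M\,\Xi(ss'^{\mathsf T}/M)$, where $\Xi$ is a convex polynomial with $\Xi(0)=0$. A *path* is a bounded, right-continuous, nondecreasing map $\kappa$ from $[0,1)$ to the positive semidefinite $d\times d$ matrices. Let $\mathfrak R$ be the Ruelle cascade with uniformly distributed overlap $\gamma\wedge\gamma'$. Let $w_j(\gamma)$ be independent Gaussian fields with covariance $\kappa(\gamma\wedge\gamma')$. Define

$$
F_M(\Xi,\kappa)=\frac1M\,\mathbb E\log\iint\exp\Big\{\mathcal H(s)-\frac M2\Xi\Big(\frac{ss^{\mathsf T}}M\Big)+\sum_{j=1}^M\Big(w_j(\gamma)\cdot s_j-\frac12s_j\cdot\kappa(1^-)s_j\Big)\Big\}\,dP^{\otimes M}d\mathfrak R .
$$

Then, with $\Xi^*(y)=\sup_{R\succeq0}\{y\cdot R-\Xi(R)\}$,

$$
\lim_{M\to\infty}F_M(\Xi,\kappa)=\inf_{\text{paths }\kappa'}\Big\{F_1(0,\kappa+\kappa')+\frac12\int_0^1\Xi^*(\kappa'(x))\,dx\Big\}. \tag{B1}
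$$

Moreover, the derivative of $-F_1(0,\cdot)$ is a positive semidefinite path (Section 5 of Ref. [11]). So $F_1(0,\cdot)$ is nonincreasing in the pointwise order.

*Reduction to scalar paths.* Let $d$ be the denominator of $\omega$. Group the sites into $M=N/d$ blocks, each with $\omega d$ sites in $A$. Let $P$ be the product measure with weights $e^{Lh\sigma}$ in the $A$ coordinates and $e^{L(hm+\lambda(m))}$ in the $B$ coordinates. The Gaussian part of $LH$ corresponds to
$$\Xi(R)=\frac{cL^2}{d}(\operatorname{tr}R)^2.$$
Choose

$$
\kappa(x)=L^2K^2\,\mathbf 1_{\{x\ge n/L\}}\,\Pi_A ,
$$

where $\Pi_A$ projects on the $A$ coordinates. We will let $K\to\infty$.

Here $\Xi^*(y)=d\,\|y\|_{\rm op}^2/(4cL^2)$ for $y\succeq0$. Replacing $\kappa'$ by $\|\kappa'\|_{\rm op}\mathrm{Id}$ thus does not increase the expression in (B1). We may take $\kappa'=L^2\beta^2\ell(x)\,\mathrm{Id}$, with $\ell$ scalar.

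Put $\zeta(t)=L\,|\{x:\ell(x)\le t\}|$, and take $T\ge\max(1,\sup\ell)$. After division by $dL$, the last term of (B1) is $c\int_0^Tt(L-\zeta)\,dt$. The term $F_1$ is a sum over the coordinates, and each is computed by the Parisi recursion. After division by $L$, a $B$ coordinate gives $\Phi^\lambda_\zeta(0,h)$, with horizon $T$ and with $cLTm^2$ in the terminal value.

*The strong-field limit.* Let $z$ be standard Gaussian in $\mathbb R^k$, and let $Y$ be any function on $\{\pm1\}^k$. Suppose that

$$
\max_\sigma e^{n(Kz\cdot\sigma+Y(\sigma))}\le e^{nU(z)}\le\sum_\sigma e^{n(Kz\cdot\sigma+Y(\sigma))}.
$$

Integrate the upper bound directly, and the lower bound over each orthant $\operatorname{sign}z=\sigma$. This gives

$$
\mathbb P(z_1>-nK)^k\le\frac{\mathbb E\,e^{nU(z)}}{e^{kn^2K^2/2}\sum_\sigma e^{nY(\sigma)}}\le1. \tag{B2}
$$

In the finite system the cascade has one level, with exponent $n/L<1$. Apply (B2) with $k=N_A$ and
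$$U(z)=L^{-1}\log\sum_\sigma e^{L(Kz\cdot\sigma+Y(\sigma))},$$
where $e^{LY(\sigma)}$ is the inner sum in $g_N$. Uniformly in $N$,

$$
\frac{F_M(\Xi,\kappa)}{dL}=[g_N(\lambda)]+\frac{\omega(n-L)K^2}2+o_K(1).
$$

For an $A$ coordinate in $F_1$, the extra field is averaged with exponent $n$ at time $r=\ell(n/L)$. We have $\zeta\le n$ before $r$, and $\zeta\ge n$ after $r$. Consider the solution of (2) with terminal value $L^{-1}\log2\cosh(Lx)-cLT$ at time $T$. At time $r$ it lies between

$$
|x|+C\quad\text{and}\quad n^{-1}\log2\cosh(nx)+C,\qquad C=c\int_r^T\zeta\,dt-cLT .
$$

The lower bound is (6) with $\alpha\equiv\pm1$. For the upper bound, increase the terminal value to $n^{-1}\log2\cosh(nx)-cLT$, and compare with $\zeta\equiv n$ using (8).

Thus (B2) applies with $k=1$. Uniformly in $\zeta$ and $T$, this coordinate contributes

$$
\Phi^A_{\zeta\wedge n}(0,h)+c\int_0^T(\zeta-\zeta\wedge n)\,dt-cLT+\frac{(n-L)K^2}2+o_K(1).
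$$

The terms in $K^2$ cancel between the two sides of (B1). Letting $K\to\infty$ gives (11) with horizon $T$.

*Reduction to $T=1$.* Raise $\zeta$ to $L$ on $[1,T]$. By (8), the first term of (11) does not increase, and the second increases by at most $(1-\omega)c\int_1^T(L-\zeta)\,dt$. The third decreases by at least this amount. The resulting expression equals (11) with horizon $1$.

*Regularity.* Each $g_N$ is convex, and $1$-Lipschitz in the supremum norm of $\lambda$. This gives convexity of $g$ and locally uniform convergence. In its cascade form, $L\Phi^\lambda_\zeta(0,h)$ is an averaged log-Laplace transform of indicator variables, evaluated at $L\lambda$. So the Hessian of $\mathcal Q(\cdot,\zeta)$ is at most $L\,\mathrm{Id}$, and $g-L|\lambda|^2/2$ is concave. A convex function with this property is differentiable. A similar differentiability argument is used for the self-overlap in Ref. [20]. ∎

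## Appendix C: The TAP reduction

Here we prove Lemma 4. Let $R(\rho,\rho')=\rho\cdot\rho'/N$. For $y\in[-1,1]^N$, let $\mathcal B_K(y,\delta)$ be the set of $K$-tuples of Ising configurations such that all $R(\rho^l,y)$, and all $R(\rho^l,\rho^{l'})$ with $l\ne l'$, differ from $R(y,y)$ by less than $\delta$.

Theorem 1 of Ref. [12] states the following for $h=0$. Given $\varepsilon>0$, take $\delta$ small enough and $K$ large enough. Then, with probability tending to one, for all $y$,

$$
\Big|\frac1{KN}\log\sum_{\mathcal B_K(y,\delta)}e^{\sum_lH(\rho^l)}-\frac{H(y)}N-\mathrm{TAP}(y)\Big|<\varepsilon, \tag{C1}
$$

where, with $q=R(y,y)$,

$$
\mathrm{TAP}(y)=\inf_{\zeta\in\Pr([0,1])}\Big\{\frac1N\sum_i\Lambda_\zeta(q,y_i)-c\int_q^1t\,\zeta\,dt\Big\}.
$$

The mean $\bar\rho$ of a tuple in $\mathcal B_K(y,\delta)$ satisfies

$$
|\bar\rho-y|^2/N\le3\delta+1/K=:\theta^2. \tag{C2}
$$

The field therefore adds an error of at most $|h|\theta$, and (C1) holds for every $h$.

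Next, $\Lambda_\zeta(q,\pm1)=c\int_q^1\zeta\,dt$. One inequality is (6) with $\alpha\equiv\pm1$. The other follows from (8), by comparing with $\zeta\equiv0$ and letting $x\to\pm\infty$. Hence $\mathrm{TAP}(\sigma,m)=\mathcal T(\mu_m)$.

*The lower bound.* Take $y=(\sigma,m)$. By (C2), the configurations of a tuple disagree with $\sigma$ at no more than $KN\theta/2$ sites of $A$ in total. Overwrite all their $A$ parts with $\sigma$. Each resulting tuple has at most $\exp\{KN\,\mathsf s(1-\theta)\}$ preimages.

With probability tending to one, the matrix $(g_{ij})$ has norm $O(\sqrt N)$. Then $H$ is $O(\sqrt N)$-Lipschitz on the cube, and overwriting changes $\sum_lH(\rho^l)$ by $O(KN\sqrt\theta)$. The sum in (C1) is therefore at most

$$
Z_B(\sigma)^K\exp\big\{KN\big(\mathsf s(1-\theta)+O(\sqrt\theta)\big)\big\}.
$$

Since $\theta$ can be made arbitrarily small, the lower bound follows.

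*The upper bound.* We use a Ramsey argument, in the spirit of the multi-sample approach of Refs. [12, 21]. Fix an integer $k>4/\delta$, and let
$$\mathcal G_\varepsilon=\{-1,\,-1+2/k,\,\dots,\,1\}.$$
Partition $[-1,1]$ into finitely many intervals of length at most $\delta/2$. Colour each pair of configurations by the interval that contains its overlap. By Ramsey's theorem, there is a number $M$, independent of $N$, such that any $M$ configurations include $K+k$ whose pairs all have the same colour.

Fix $\sigma$, and sample configurations $(\sigma,\tau)$ independently with probabilities $e^{H(\sigma,\tau)}/Z_B(\sigma)$. By exchangeability, $K+k$ samples are monochromatic with probability at least $p_0=\binom M{K+k}^{-1}$.

On this event, let $y=(\sigma,m)$ be the mean of the last $k$ samples, so that $m\in\mathcal G_\varepsilon^B$. For $l\le K$, the overlap $R(\rho^l,y)$ lies in the common interval. Also, $R(y,y)$ is within $2/k$ of that interval. Hence the first $K$ samples belong to $\mathcal B_K(y,\delta)$.

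Conditioning on the last $k$ samples, we find a fixed $m\in\mathcal G_\varepsilon^B$ such that

$$
p_0\,Z_B(\sigma)^K\le\sum_{\mathcal B_K((\sigma,m),\delta)}e^{\sum_lH(\rho^l)}.
$$

This holds for every $\sigma$ and every realization of the disorder, and $p_0$ does not depend on $N$. Applying (C1) with $\varepsilon/2$ gives the upper bound. ∎
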